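# The link function determines the price of asynchrony in longitudinal regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study generalized varying-coefficient models for sparse longitudinal data in which some covariates are recorded with the response and $K$ further groups follow visit schedules of their own. For covariates that may diffuse or jump, we find the minimax rate of estimation, including its logarithmic factor. If the coefficients have smoothness $\alpha$, the rate is $n^{-1/(2+1/\alpha)}$ when $D=0$ and $(n\log n)^{-1/(2+D+1/\alpha)}$ when $D\ge1$, where the integer $D$ depends on the link. It equals $0$ for the identity link, $1$ for the inverse and square-root links, $\lfloor K/2\rfloor$ for the log link, $\lceil K/2\rceil$ for the logit link, and $K$ for the probit, complementary log-log, cauchit and inverse-square links. Thus asynchrony does not slow linear regression, while logistic and probit regression have different optimal rates once $K\ge2$. The rate is also determined for every analytic link when $K=1$, and near almost every parameter value when the covariates are categorical.

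## 1 Introduction

Longitudinal data are asynchronous when the variables in a regression are measured at different times on the same subject. In electronic health records, blood pressure and body weight may be taken together at the clinic, while laboratory panels, imaging and pharmacy records each follow another calendar. Some covariates are then synchronous with the response. The others are aligned neither with the response nor with one another.

Early methods binned the measurements (Xiong and Dubin, 2010) or smoothed covariance surfaces (Şentürk et al., 2013). Cao, Zeng and Fine (2015) introduced kernel weighting for generalized linear models. With smooth covariance functions, its error has order $n^{-2/5}$ for constant coefficients and $n^{-1/3}$ for varying ones, against $n^{-1/2}$ and $n^{-2/5}$ for synchronous data. Extensions were given by Cao, Li and Fine (2016) and Chen and Cao (2017). Chang, Li and Li (2023) recovered the synchronous rates in linear models by fitting a principal component model to the covariate trajectories.

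Liu, Sun and Cao (2023), whose paper is our starting point, studied mixed synchronous and asynchronous covariates. They asked whether $n^{-2/5}$ is attainable for the asynchronous coefficient. They also conjectured that the synchronous coefficient converges more slowly when the two groups are correlated, as did Sun et al. (2023) for constant coefficients. None of these papers gives a lower bound, so it has been unclear how much of the loss is due to the data and how much to the method.

In this paper we determine the loss. We assume independent Poisson schedules with unknown intensities, bounded covariates, and a mean model that holds given the covariate history. The trajectories are not modelled, and the covariate groups may be correlated. We obtain matching upper and lower bounds for the nine standard links and every $K$. For the identity link all coefficients have the synchronous rate, so in this setting the question above has a positive answer and the conjectured slowdown does not occur. For other links a loss can be unavoidable, and its size depends on the link. With four asynchronous groups and constant coefficients, the optimal error is $n^{-1/2}$ for linear regression, $(n\log n)^{-1/4}$ for logistic regression and $(n\log n)^{-1/6}$ for probit regression.

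Our estimator multiplies the residual by a function that splits it into terms involving few schedules, and estimates each term from different subjects. It draws on lagged instruments (Anderson and Hsiao, 1981), moments from separate samples (Angrist and Krueger, 1992), and the differencing used in multilevel Monte Carlo (Giles, 2008). Transformed residuals of the kind we use for the log and logit links appear in Mullahy (1997) and Tan (2019). Gail, Wieand and Piantadosi (1984) found a special role for linear and exponential means in the problem of omitted covariates.

The closest precedent for our lower bound concerns missing covariates in cross-sectional data. Choudhury et al. (2026) construct two logistic models that cannot be distinguished from a record showing fewer than half of a given set of covariates. Here we must construct whole trajectories that are hard to distinguish under repeated visits, and do so for a general link.

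Section 2 presents the estimator and a general lower bound. Section 3 derives the minimax rates, and Section 4 contains concluding remarks. Proofs are in the Appendix.

## 2 Estimation and lower bounds

We observe $n$ independent and identically distributed subjects on $[0,1]$. Each has a response $Y(t)$, a synchronous covariate vector $V_0(t)=X(t)$ whose first entry is $1$, and asynchronous covariate vectors $V_k(t)=Z_k(t)$, $k=1,\dots,K$, where $K\ge1$. The pair $(Y,X)$ is recorded at the jumps of a counting process $N_0$, and $Z_k$ at the jumps of $N_k$. We call $N_k$ *schedule* $k$.

Stack $V_0,\dots,V_K$ into $V$ and let $\mathcal F_t=\sigma\{V(s):s\le t\}$. For a known inverse link $g$, the model is
$$E\{Y(t)\mid\mathcal F_t\}=g\Big\{X(t)^T\beta(t)+\sum_{k=1}^KZ_k(t)^T\gamma_k(t)\Big\}=g\{\theta(t)^TV(t)\}.\tag{1}$$

The vector $V(t)$ lies in a product set $\mathcal V=\mathcal V_0\times\dots\times\mathcal V_K$. In the *bounded case*, every entry other than the intercept ranges over $[-1,1]$. In the *categorical case*, $\mathcal V$ is finite and spans the ambient space.

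Let $\Theta$ be compact and convex with nonempty interior. We assume that $g$ is real analytic, with $g'\neq0$, on an open interval $\mathbb I$ containing $\vartheta^Tv$ for all $\vartheta\in\Theta$ and $v\in\mathcal V$. Let $\Theta^+$ be a compact convex neighbourhood of $\Theta$ with the same property. The following conditions define the class $\mathcal P$ of laws.

**(A1)** $N_0,\dots,N_K$ are independent Poisson processes, independent of $(Y,V)$, with unknown intensities $\lambda_k(t)\in[1/\Lambda,\Lambda]$.

**(A2)** Model (1) holds and $E\{Y(t)^2\mid\mathcal F_t\}\le\sigma^2$, where $\sigma>\sup_{\Theta\times\mathcal V}|g(\vartheta^Tv)|$.

**(A3)** For $s<t$,
$$E|V(t)-V(s)|^2\le L(t-s),\qquad E\big|E\{V(t)-V(s)\mid\mathcal F_s\}\big|\le L(t-s).$$
Moreover, $V(t)$ is nondegenerate for every $t$. In the bounded case this means $E\{V(t)V(t)^T\}\succeq c_0I$, where $0<c_0<1$. In the categorical case it means $P\{V(t)=v\}\ge c_0$ for all $v\in\mathcal V$, where $0<c_0<1/|\mathcal V|$.

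**(A4)** $\theta(t)\in\Theta$, and $\theta$ has smoothness $\alpha\in(1,\infty]$. For finite $\alpha$, its derivatives of orders $1,\dots,\lceil\alpha\rceil-1$ are bounded by $L$, and the last is Hölder with exponent $\alpha-\lceil\alpha\rceil+1$ and constant $L$. By convention, $\alpha=\infty$ means that $\theta$ is constant.

Condition (A1) makes the data sparse. Condition (A2) permits feedback from the response to later covariates. It leaves the serial dependence of the response unrestricted and allows white-noise errors. Conditioning on $\mathcal F_t$ is stronger than conditioning on $V(t)$, as in the model stated by Liu, Sun and Cao (2023), but weaker than conditioning on the whole trajectory, as in their proofs. Condition (A3) covers processes with twice continuously differentiable second moments, bounded diffusions with bounded coefficients, and Markov chains with bounded jump rates.

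Fix $t_*\in(0,1]$. For a unit vector $e$, the minimax risk is
$$\mathcal R_n(e)=\inf_{\hat T}\sup_{\mathcal P}E\{\hat T-e^T\theta(t_*)\}^2.$$
The rates that occur are
$$\varepsilon_{n,0}=n^{-1/(2+1/\alpha)},\qquad\varepsilon_{n,r}=(n\log n)^{-1/(2+r+1/\alpha)}\quad(r\ge1).$$

### 2.1 Splitting the residual

For $B\subset\{0,\dots,K\}$ write $v_B=(v_k)_{k\in B}$. Let $G\subset\mathcal V$ be a product set and $0\le r\le K$. Let $\mathcal B_r$ be the span of the functions on $G$ that depend only on $v_B$, for some $B$ of size $r+1$. Let $\mathcal A_r\subset\mathcal B_r$ be the corresponding span over the sets $B$ that contain $0$.

We call $a\in\mathcal A_r$ a *multiplier of order $r$* at $\vartheta$ on $G$ if $b(v)=a(v)g(\vartheta^Tv)$ belongs to $\mathcal B_r$. In that case
$$a(v)\{y-g(\vartheta^Tv)\}=ya(v)-b(v)$$
is a sum of terms, each involving at most $r+1$ schedules. The constant $1$ is always a multiplier of order $K$.

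Table 1 lists positive multipliers. There $u_k=\vartheta_k^Tv_k$, $u=\sum_{k=0}^Ku_k$, $u'=\sum_{k=1}^Du_k$ and $u''=\sum_{k=D+1}^Ku_k$.

**Table 1.** Multipliers for the standard links.

| Link | $g(u)$ | Order $D$ | $a$ | $b$ |
|---|---|---|---|---|
| identity | $u$ | $0$ | $1$ | $u$ |
| square root | $u^2,\ u>0$ | $1$ | $1$ | $u^2$ |
| inverse | $1/u,\ u>0$ | $1$ | $u$ | $1$ |
| log | $e^u$ | $\lfloor K/2\rfloor$ | $e^{-u_0-u'}$ | $e^{u''}$ |
| logit | $e^u/(1+e^u)$ | $\lceil K/2\rceil$ | $e^{-u'}+e^{u_0+u''}$ | $e^{u_0+u''}$ |
| probit | $\Phi(u)$ | $K$ | $1$ | $g(u)$ |
| complementary log-log | $1-\exp(-e^u)$ | $K$ | $1$ | $g(u)$ |
| cauchit | $\frac12+\frac1\pi\arctan u$ | $K$ | $1$ | $g(u)$ |
| inverse square | $u^{-1/2},\ u>0$ | $K$ | $1$ | $g(u)$ |

The estimator may use several multipliers at once. We need one more condition.

**(A5)** For each $B$ of size $r+1$ there are infinitely differentiable vector-valued functions $a_B(v_B;\vartheta)$ and $b_B(v_B;\vartheta)$, defined for all real arguments, with $a_B=0$ unless $0\in B$. Their sums $a$ and $b$ satisfy $a\,g(\vartheta^Tv)=b$ on $\mathcal V\times\Theta^+$. The smallest eigenvalue of $E[|a\{V(t);\vartheta\}|^2V(t)V(t)^T]$ is bounded away from zero over $t$, $\Theta^+$ and $\mathcal P$.

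In the bounded case, each row of Table 1 satisfies (A5) with $r=D$, after a smooth modification of $g$ outside the compact range of the index.

### 2.2 A split instrumental approach

*Windows.* Fix a small $d<t_*/3$ and put
$$\varepsilon=\varepsilon_{n,r},\qquad h=\min(d,\varepsilon^{1/\alpha}),\qquad M=\lceil h/\varepsilon\rceil,\qquad\delta=h/(2M).$$
For $c=1,\dots,M$ let $\tau_c=t_*-h+2(c-1)\delta$. Set $J_{ck}=(\tau_c,\tau_c+\delta]$ for $k\ge1$ and $J_{c0}=(\tau_c+\delta,\tau_c+2\delta]$. With $\ell=\log(d/\sqrt\delta)$, define the random measures
$$\bar N_{ck}(dt)=\frac{1(t\in J_{ck})}{\delta}\,dN_k(t),\qquad\tilde N_{ck}(ds)=\frac{1(\sqrt\delta\le\tau_c-s\le d)}{\ell\,(\tau_c-s)}\,dN_k(s).$$
Let $p_{ck}$ and $q_{ck}$ be the expectations of their total masses $|\bar N_{ck}|$ and $|\tilde N_{ck}|$. Estimate these by averages $\hat p_{ck}$ and $\hat q_{ck}$ over the second half of the sample, and truncate $\hat q_{ck}$ to $[1/\Lambda,\Lambda]$.

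*Instrument.* If every schedule has a visit in $(t_*-3d,t_*-2d]$, let $W\in\mathcal V$ collect the last values of $V_0,\dots,V_K$ recorded there. Otherwise let $W=0$. For times $\mathbf t=(t_j)_{j\in B}$, write $V_B(\mathbf t)=\{V_j(t_j)\}_{j\in B}$ and
$$f_B(\mathbf t;\vartheta)=W\,a(W;\vartheta)^T\big[Y(t_0)\,a_B\{V_B(\mathbf t);\vartheta\}-b_B\{V_B(\mathbf t);\vartheta\}\big].$$
The response term is absent when $0\notin B$.

*Estimating function.* If $r=0$ and $B=\{j\}$, put $T_{cB}(\vartheta)=\int f_B(t;\vartheta)\bar N_{cj}(dt)$. If $r\ge1$, let $k=\max B$, let $\mathbf t^s$ be $\mathbf t$ with $t_k$ replaced by $s$, and put
$$S_{cB}=\int\{f_B(\mathbf t;\vartheta)-f_B(\mathbf t^s;\vartheta)\}\,\tilde N_{ck}(ds)\prod_{j\in B}\bar N_{cj}(dt_j),$$
$$S'_{cB}=\int f_B(\mathbf t^s;\vartheta)\,\tilde N_{ck}(ds)\prod_{j\in B\setminus\{k\}}\bar N_{cj}(dt_j),\qquad T_{cB}(\vartheta)=\frac{S_{cB}+\hat p_{ck}S'_{cB}}{\hat q_{ck}}.$$
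The earlier measurement at $s$ serves as a control variate. It is the source of the factor $\log n$ in the rate.

Let $\phi(x)=(1,x,\dots,x^{\lceil\alpha\rceil-1})^T$, with $\phi=1$ if $\alpha=\infty$. Put $x_c=(\tau_c-t_*)/h$, and let $\vartheta_c(\zeta)=\sum_j\zeta_jx_c^j$ be a polynomial of the same degree. Using the first $n_1=\lfloor n/2\rfloor$ subjects, define
$$U_n(\zeta)=\frac1{n_1M}\sum_{i=1}^{n_1}\sum_{c=1}^M\sum_{|B|=r+1}\Big(\prod_{j\notin B}\hat p_{cj}\Big)\,\phi(x_c)\otimes T_{i,cB}\{\vartheta_c(\zeta)\}.$$
The product over $j\notin B$ gives all terms the same expected weight, so the intensities need not be smooth. Let $\hat\zeta$ minimize $|U_n|$ over the compact set
$$\mathcal Z=\Big\{\zeta:\sum_j\zeta_jx^j\in\Theta^+\text{ for all }x\in[-1,0]\Big\},$$
and set $\hat\theta(t_*)=\hat\zeta_0$.

**Theorem 1.** *Under (A1)–(A5), if $d$ is small enough, then*
$$\sup_{\mathcal P}E|\hat\theta(t_*)-\theta(t_*)|^2=O(\varepsilon_{n,r}^2).$$

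### 2.3 A lower bound

The next theorem shows that the absence of multipliers limits every estimator.

**Theorem 2.** *Let $\theta^\circ$ be interior to $\Theta$ and let $e$ be a unit vector. Let $G\subset\mathcal V$ be a finite product set whose uniform law satisfies the nondegeneracy requirement of (A3) strictly.*

*(a) We have $\mathcal R_n(e)\gtrsim\varepsilon_{n,0}^2$.*

*(b) If every multiplier of order $r$ at $\theta^\circ$ on $G$ vanishes wherever $e^Tv\ne0$, then $\mathcal R_n(e)\gtrsim\varepsilon_{n,r+1}^2$.*

*Both bounds persist if the intensities are known, (1) holds given the entire covariate path, and $Y$ takes only two prescribed values $y_-<y_+$ in $[-\sigma,\sigma]$ that strictly enclose all possible means.*

In particular, the bounds apply to binary responses.

## 3 Minimax rates

The two theorems match for every link in Table 1.

**Theorem 3.** *Consider the bounded case, and suppose that $X$ has at least one entry besides the intercept. Let $e$ be any unit vector.*

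*(a) For each link in Table 1 and each $K\ge1$,*
$$\mathcal R_n(e)\asymp\varepsilon_{n,D}^2.$$

*(b) For general $g$, the synchronous rate $\mathcal R_n(e)\asymp\varepsilon_{n,0}^2$ holds if and only if $g$ is affine, or $K=1$ and $g(u)=c_1+c_2e^{c_3u}$. In all other cases $\mathcal R_n(e)\gtrsim\varepsilon_{n,1}^2$, and this order is exact when $K=1$.*

Take $K=1$ and $\alpha=2$, as in Liu, Sun and Cao (2023). The optimal error for both $\beta(t)$ and $\gamma(t)$ is $n^{-2/5}$ for affine and exponential means, and $(n\log n)^{-2/7}$ for all others. For constant coefficients the two rates are $n^{-1/2}$ and $(n\log n)^{-1/3}$. Since $e$ is arbitrary, the synchronous coefficients suffer the same loss as the asynchronous ones.

When $K=1$, the loss is caused by mixing the two kinds of covariates. If $X$ is only an intercept, then $g(\vartheta^Tv)$ depends on $v_1$ alone. The constant $1$ is then a multiplier of order $0$, and Theorem 1 gives the synchronous rate for every link.

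For categorical covariates, linear algebra determines the rate for every link and every $K$.

**Theorem 4.** *Consider the categorical case and let $O=\{\vartheta:\vartheta^Tv\in\mathbb I\text{ for all }v\in\mathcal V\}$. There is an integer $D\in\{0,\dots,K\}$ such that, for almost every $\theta^\circ\in O$ and every sufficiently small closed ball $\Theta$ centred at $\theta^\circ$,*
$$\sup_{|e|=1}\mathcal R_n(e)\asymp\varepsilon_{n,D}^2.$$
*It is the least $r$ for which the points of $\mathcal V$ where some multiplier of order $r$ at $\theta^\circ$ is nonzero span the ambient space.*

## 4 Concluding remarks

Kernel weighting uses occasions on which all $K+1$ schedules nearly coincide. Our results show that near coincidences of $D+1$ schedules are both necessary and sufficient. The choice between logit and probit, usually a matter of convenience, therefore changes the exponent of the optimal rate.

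The lower bounds use covariates that jump and responses that are serially dependent. They do not exclude faster rates over smaller classes, such as those with smooth trajectories. For $K\ge2$ in the bounded case, we have not shown that Theorems 1 and 2 match for every analytic link. We have not treated measurement error, informative visits, efficient constants or confidence bands.

## Appendix: Proofs of main results

Throughout, $n$ is large, and $C$ denotes constants that depend neither on $n$ nor on the law in $\mathcal P$. We use two standard facts.

The first is the Mecke formula (Last and Penrose, 2017, Theorem 4.4). The expectation of a sum over tuples of distinct points of a Poisson process equals the integral, against the intensities, of the expected summand with those points added to the process. In particular, for $\varphi\ge0$,
$$E\Big(\int\varphi\,dN_k\Big)^2\le\Lambda\int\varphi^2+\Big(\Lambda\int\varphi\Big)^2.\tag{S.1}$$

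The second is the two-point bound (Tsybakov, 2009, Theorem 2.2). If two laws have Kullback–Leibler or $\chi^2$ divergence at most $A$, then every test errs with probability at least $e^{-A}/4$ under one of them.

### A.1 Proof of Theorem 1

We have $\delta\asymp\varepsilon$, $h\asymp\varepsilon^{1/\alpha}$, $M\to\infty$, $\ell\asymp\log n$ and $n\delta\ge1$. Hence
$$n\varepsilon^2\asymp h^{-1}\quad(r=0),\qquad n\varepsilon^2\asymp(h\delta^r\ell)^{-1}\ge\delta^{-1/2}\quad(r\ge1).\tag{S.2}$$
For fixed $c$, the visits defining $W$, the $\bar N_{cj}$ and the $\tilde N_{ck}$ belong to different schedules or to essentially disjoint time sets. They are therefore independent. Also $p_{cj},q_{ck}\in[1/\Lambda,\Lambda]$, and (S.1) gives
$$\operatorname{var}(\hat p_{cj})\le\frac C{n\delta},\qquad E(\hat q_{ck}-q_{ck})^2\le\frac C{n\sqrt\delta}.\tag{S.3}$$
In Steps 1 and 2, $\zeta$ lies in a fixed ball containing $\mathcal Z$.

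*Step 1: the first half of the sample.* Given the second half, $U_n$ is an average of $n_1$ independent and identically distributed terms. Each term is a sum of boundedly many expressions
$$M^{-1}\sum_c\xi_c\,\phi(x_c)\otimes A_c.$$
Here $A_c$ is $S_{cB}$ or $S'_{cB}$ if $r\ge1$, and $T_{cB}$ if $r=0$. The factor $\xi_c$ depends only on the second half and satisfies $E\xi_c^2\le C$.

Condition on the visit times. By (A2), $f_B$ has bounded $L^2$ norm. Furthermore,
$$|f_B(\mathbf t)-f_B(\mathbf t^s)|\le C\{1+|Y(t_0)|\}\,|V_k(t_k)-V_k(s)|,$$
with $Y$ omitted if $0\notin B$. Since $s<t_k\le t_0$ when $0\in B$, conditions (A2) and (A3) bound the $L^2$ norm of this difference by $C(\tau_c-s)^{1/2}$. The conditional $L^2$ norm of $A_c$ is thus at most $CH_c$, where in the three cases $H_c$ equals
$$\prod_{j\in B}|\bar N_{cj}|\int(\tau_c-s)^{1/2}\tilde N_{ck}(ds),\qquad|\tilde N_{ck}|\prod_{j\in B\setminus\{k\}}|\bar N_{cj}|,\qquad|\bar N_{cj}|.$$
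Each expression therefore has second moment at most $CM^{-2}\sum_{c,c'}E(H_cH_{c'})$.

If $r=0$, the $H_c$ are independent, with $EH_c\le C$ and $EH_c^2\le C/\delta$. The second moment is then at most $C/h$.

Let $r\ge1$. By (S.1), $EH_c^2\le C\delta^{-r-1}/\ell$ in the first case. In the second, $EH_c^2\le C\delta^{-r-1/2}\le C\delta^{-r-1}/\ell$. For $c<c'$, the factors $|\bar N_{c'j}|$ have bounded means and are independent of the other factors of $H_cH_{c'}$. The remaining factor of $H_{c'}$ is at most $\delta^{-1/2}N_k(1)$. Now $H_c$ is a sum over tuples of distinct visits, at most two of which come from schedule $k$. The Mecke formula gives
$$E\{H_cN_k(1)\}\le(\Lambda+2)EH_c\le C.$$
Hence $E(H_cH_{c'})\le C\delta^{-1/2}$, and the second moment is at most $C\{(h\delta^r\ell)^{-1}+\delta^{-1/2}\}$.

By (S.2), in both cases $U_n$ is within $C\varepsilon$ in $L^2$ of its conditional mean given the second half.

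*Step 2: the estimated weights.* Let $F_{cB}(\vartheta)$ be the average of $Ef_B(\mathbf t;\vartheta)$ under the normalized mean measures of the $\bar N_{cj}$. Define $F'_{cB}$ in the same way from $Ef_B(\mathbf t^s;\vartheta)$, using $\tilde N_{ck}$ for $s$. Both are bounded. The conditional mean of $T_{cB}$ is $p_{cj}F_{cB}$ if $r=0$. If $r\ge1$, it is
$$\frac{q_{ck}}{\hat q_{ck}}\Big(\prod_{j\in B\setminus\{k\}}p_{cj}\Big)\{p_{ck}F_{cB}+(\hat p_{ck}-p_{ck})F'_{cB}\}.$$

Since $\hat q_{ck}$ is independent of $\hat p_{c0},\dots,\hat p_{cK}$, (S.2) and (S.3) show that replacing $q_{ck}/\hat q_{ck}$ by $1$ changes the conditional mean of $U_n$ by $O(\varepsilon)$ in $L^2$. What remains is an average of $M$ independent terms, each with variance $O\{(n\delta)^{-1}\}$. This average has variance $O\{(nh)^{-1}\}=O(\varepsilon^2)$ and mean
$$\bar U(\zeta)=\frac1M\sum_c\pi_c\,\phi(x_c)\otimes\sum_BF_{cB}\{\vartheta_c(\zeta)\},\qquad\pi_c=\prod_{j=0}^Kp_{cj}.$$

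Thus $E|U_n(\zeta)-\bar U(\zeta)|^2\le C\varepsilon^2$. The same proof applies to each derivative in $\zeta$, because the derivatives of $f_B$ obey the same bounds. The Sobolev inequality on the ball gives
$$E\sup_{\mathcal Z}|U_n-\bar U|^2\le C\varepsilon^2.\tag{S.4}$$

*Step 3: bias.* Fix $\mathbf t\in\prod_{j\in B}J_{cj}$ and the visit times defining $W$. If $0\in B$, the coefficient of $Y(t_0)$ in $f_B$ is $\mathcal F_{t_0}$-measurable. In $Ef_B$ we may therefore replace $Y(t_0)$ by $g\{\theta(t_0)^TV(t_0)\}$, and then by $g\{\theta(\tau_c)^TV(t_0)\}$ at a cost $O(\delta)$.

Expand the result to second order in the covariate values around $V(\tau_c)$. The linear terms have bounded $\mathcal F_{\tau_c}$-measurable coefficients, so they contribute $O(\delta)$ by the second inequality in (A3). The remainder contributes $O(\delta)$ by the first.

Let $\zeta^*_j=h^j\theta^{(j)}(t_*)/j!$. Then $\zeta^*\in\mathcal Z$ and $\vartheta_c^*:=\vartheta_c(\zeta^*)=\theta(\tau_c)+O(\varepsilon)$. Summing over $B$ and using (A5), we obtain $\sup_{\mathcal Z}|\bar U-\Psi|\le C\varepsilon$, where
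$$\Psi(\zeta)=\frac1M\sum_c\pi_c\,\phi(x_c)\otimes E\Big[W\,a(W;\vartheta_c)^Ta(V;\vartheta_c)\{g(\vartheta_c^{*T}V)-g(\vartheta_c^TV)\}\Big].$$
In the $c$th term, $V=V(\tau_c)$ and $\vartheta_c=\vartheta_c(\zeta)$.

*Step 4: identification.* Suppose $g'>0$; otherwise change the sign of $\Psi$. Put $\Delta_c=\vartheta_c^*-\vartheta_c$. The difference in braces equals $\Delta_c^TV$ times a value of $g'$, and that value is bounded above and away from zero.

The event $\mathcal E=\{W\neq0\}$ depends only on the visits and has probability at least $(1-e^{-d/\Lambda})^{K+1}$. By (A3), $E(|W-V|\mid\mathcal E)\le C\sqrt d$. On $\mathcal E$, replace $Wa(W;\vartheta_c)^T$ by $Va(V;\vartheta_c)^T$ and apply (A5). This shows that the inner product of $\Delta_c$ with the $c$th expectation is at least
$$P(\mathcal E)\,(C^{-1}-C\sqrt d)\,|\Delta_c|^2,$$
where $C$ does not depend on $d$. Choose $d$ so that the middle factor is positive.

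The matrix $M^{-1}\sum_c\phi(x_c)\phi(x_c)^T$ has a positive definite limit. Hence $(\zeta^*-\zeta)^T\Psi(\zeta)\ge|\zeta-\zeta^*|^2/C$ on $\mathcal Z$. Since $\Psi(\zeta^*)=0$ and $|U_n(\hat\zeta)|\le|U_n(\zeta^*)|$,
$$|\hat\zeta-\zeta^*|\le C|\Psi(\hat\zeta)|\le2C\sup_{\mathcal Z}|U_n-\Psi|.$$
The theorem follows from (S.4), Step 3 and $\zeta_0^*=\theta(t_*)$. ∎

### A.2 Proof of Theorem 2

Take $\delta=\varepsilon_{n,0}$ for (a) and $\delta=\varepsilon_{n,r+1}$ for (b), and put $h=\delta^{1/\alpha}$. Let $\psi$ be smooth, nonnegative, unimodal and supported on $[-1,1]$, with maximum $\psi(0)=1$. Set $\psi_n(t)=\psi\{(t-t_*)/h\}$, or $\psi_n\equiv1$ if $\alpha=\infty$. For a small constant $\kappa>0$, the functions
$$\theta^0(t)=\theta^\circ,\qquad\theta^1(t)=\theta^\circ+\kappa\delta\psi_n(t)e$$
satisfy (A4), and their targets differ by $\kappa\delta$. It suffices to find laws in $\mathcal P$ with these coefficients whose $n$-subject divergence is bounded. Fix any intensities allowed by (A1), and take $y_\pm=\pm\sigma$ unless other values are prescribed.

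For (a), let $V$ be constant in time and uniform on $G$. Let the responses be conditionally independent, with values $y_\pm$ and the means given by (1). The Kullback–Leibler divergence is at most $Cnh\delta^2=C$.

For (b), we perturb the covariates under one hypothesis and the response under the other. The two perturbations will look the same unless $r+2$ schedules have visits within a distance $\delta$.

*Step 1: two indistinguishable perturbations.* Write $g_0(v)=g(\theta^{\circ T}v)$. Let $Q$ be the law on $G\times\{y_-,y_+\}$ under which $v$ is uniform and $y$ has conditional mean $g_0(v)$. It has full support.

Fix $v$ with $e^Tv\neq0$. By hypothesis, $g_0a+b\mapsto a(v)$ is a well-defined linear functional on $g_0\mathcal A_r+\mathcal B_r$. Extend it to a signed measure $\mu_v$ on $G$, and define
$$\eta_v^0(v',y)=\mu_v(v')\,Q(y\mid v'),\qquad\eta_v^1(v',y_\pm)=\pm\frac{1(v'=v)}{y_+-y_-}.$$
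Then, for $a\in\mathcal A_r$, $b\in\mathcal B_r$ and $j=0,1$,
$$\int\{ya(v')+b(v')\}\,d\eta_v^j=a(v).\tag{S.5}$$
In particular, both measures have total mass zero. Put $\eta_v^j=0$ if $e^Tv=0$. In all cases $|\eta_v^j|\le CQ$.

*Step 2: random intervals.* For $0<x<1$ let $I_x=\{\psi_n>x\}$. For $s\in[t_*-h-\delta,t_*+h]$ let $J_{x,s}=I_x\cap[s,s+\delta)$. We take all intervals closed on the left and open on the right, which affects no integral below. Let $\nu$ be the image of $dx\,ds$ under $(x,s)\mapsto J_{x,s}$.

Then $\nu\{J\ni t\}\le\delta$. Moreover, for every interval $A$,
$$\nu\{J\text{ has an endpoint in }A\}\le C|A|.\tag{S.6}$$
Indeed, the endpoints $s$ and $s+\delta$ contribute at most $2|A|$. An endpoint of $I_x$ lies in $A$ only if $x\in\psi_n(A)$, so these endpoints contribute at most $C\delta|A|/h\le C|A|$.

Let $\bar\nu$ be the sum of $\nu$ and the measure with density $(s'-s)^{-1/2}$ on the intervals $[s,s')\subset[-1,2]$. It also satisfies (S.6), and its total mass $|\bar\nu|$ lies in $[1,C]$.

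*Step 3: the two laws.* We work with step paths $(V,Y):[0,1]\to G\times\{y_-,y_+\}$. For a signed measure $\eta$, let $\mathsf K^\eta_{J,v}$ be the signed kernel that draws one value $(v',y)$ from $\eta$ and overwrites the path with it on $\{t\in J:V(t)=v\}$. Let $P_{\rm c}$ be the law of a constant path drawn from $Q$. For a small $\rho\in(0,1/2)$, define
$$\mathsf K=\frac1{|G||\bar\nu|}\sum_v\int\mathsf K^Q_{J,v}\,\bar\nu(dJ),\qquad P_*=(1-\rho)\sum_{i\ge0}\rho^iP_{\rm c}\mathsf K^i.$$
Thus $P_*=(1-\rho)P_{\rm c}+\rho P_*\mathsf K$. With $\varphi_x(v)=\kappa\,e^Tv\,g'\{(\theta^\circ+\kappa\delta xe)^Tv\}$, put
$$P_j=P_*+\sum_v\iint\varphi_x(v)\,P_*\mathsf K^{\eta_v^j}_{J_{x,s},v}\,dx\,ds,\qquad j=0,1.$$

The added term has mass zero, and its variation measure is at most $C\kappa P_*\mathsf K$. Choose $\kappa$, after $\rho$, so that $C\kappa\le\rho/2$. Then $P_j$ is a probability measure with
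$$P_*/2\le P_j\le3P_*/2,\qquad P_j\ge(1-\rho)P_{\rm c}.$$
Under $P_*$, a path jumps only at endpoints of the selected intervals, whose expected number is $\rho/(1-\rho)$. By (S.6) for $\bar\nu$, we get $P_j\{V(t)\ne V(s)\}\le C\rho|t-s|$. These bounds give all of (A3) when $\rho$ is small.

*Step 4: the mean model.* Call a signed measure $P$ on paths *centred* if
$$\int F(V)[Y(t)-g_0\{V(t)\}]\,dP=0$$
for every $t$ and every bounded measurable function $F$ of the covariate path. If $P$ is centred and $\eta(v',y)=\mu(v')Q(y\mid v')$, then $P\mathsf K^\eta_{J,v}$ is centred. To see this, note that the old covariate path and $v'$ determine both the new covariate path and whether $t$ is overwritten. If $t$ is overwritten, sum over $y$ first. If it is not, use that $P$ is centred. It follows that $P_*$ and $P_0$ are centred, so $P_0$ satisfies (1) with $\theta^0$.

The measure $P_*\mathsf K^{\eta^1_v}_{J,v}$ has zero covariate marginal. When $e^Tv\ne0$, it integrates $F(V)Y(t)$ to $\int F(V)1\{t\in J,V(t)=v\}\,dP_*$. Hence $V$ has the same law under $P_1$ and $P_*$, and under $P_1$,
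$$E\{Y(t)\mid V\}=g_0\{V(t)\}+\delta\int_0^{\psi_n(t)}\varphi_x\{V(t)\}\,dx=g\{\theta^1(t)^TV(t)\}.$$
So both laws belong to $\mathcal P$.

*Step 5: the divergence.* Condition on all visit times of one subject, pooled over the schedules. The visits in an interval $J$ form a run $R$ of consecutive visits. Write $\nu(R)$ and $\bar\nu(R)$ for the measures of the set of intervals that produce $R$.

Let $\mathsf p_j$ be the probability mass function of the recorded values under $P_j$. Let $\mathsf m_{R,v}$ be the one under $P_*\mathsf K^Q_{J,v}$, which depends on $J$ only through $R$.

Call $R$ *revealing* if it contains visits from at least $r+2$ schedules. Suppose $R$ is not revealing, and fix the old path. As a function of the new value $(v',y)$, every function of the recorded values then has the form $ya(v')+b(v')$ with $a\in\mathcal A_r$ and $b\in\mathcal B_r$. By (S.5), such runs contribute equally to $\mathsf p_0$ and $\mathsf p_1$. With sums over revealing runs, we therefore have
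$$|\mathsf p_0-\mathsf p_1|\le C\sum_{R,v}\nu(R)\,\mathsf m_{R,v},\qquad\mathsf p_1\ge C^{-1}\sum_{R,v}\bar\nu(R)\,\mathsf m_{R,v}.$$
The second inequality uses $P_1\ge\rho P_*\mathsf K/2$. By the Cauchy–Schwarz inequality,
$$\chi^2(\mathsf p_0,\mathsf p_1)\le C\sum_{R\text{ revealing}}\frac{\nu(R)^2}{\bar\nu(R)}.\tag{S.7}$$

Let $t<t'$ be the first and last visits of a revealing run with $\nu(R)>0$. Then $|t-t_*|\le h$, $t'-t\le\delta$, and at least $r$ visits lie in $(t,t')$. Let $z_1$ be the distance from $t$ to the preceding visit, or to $-1$ if there is none. Let $z_2$ be the distance from $t'$ to the next visit, or to $2$ if there is none. Step 2 gives
$$\nu(R)\le C\min(\delta,z_1,z_2),\qquad\bar\nu(R)\ge z_1z_2(z_1+z_2+\delta)^{-1/2}.$$
Writing $\bar z_i=\max(z_i,\delta)$, we deduce
$$\frac{\nu(R)^2}{\bar\nu(R)}\le C\delta^2\big(\bar z_1^{-1}\bar z_2^{-1/2}+\bar z_1^{-1/2}\bar z_2^{-1}\big).$$

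Apply the Mecke formula to the pair $(t,t')$. The two gaps and the visits in $(t,t')$ are independent, and $P(z_i\le z)\le Cz$. Hence $E\bar z_i^{-1}\le C\log(1/\delta)$ and $E\bar z_i^{-1/2}\le C$. The admissible pairs have area at most $2h\delta$, and the probability of at least $r$ visits between them is at most $C\delta^r$. The expectation of (S.7) is therefore at most
$$Ch\delta^{r+3}\log(1/\delta)\le C/n.$$
The visits have the same law under both hypotheses, so the $\chi^2$ divergence for $n$ subjects is at most $(1+C/n)^n-1\le e^C$. ∎

### A.3 Proof of Theorem 3

The upper bounds follow from Theorem 1. For (a), use Table 1. For (b), use $a=1$ with order $0$ if $g$ is affine. If $K=1$, use $a=e^{-c_3u_0}$ with order $0$ for exponential $g$, and $a=1$ with order $1$ for any $g$.

Theorem 2(a), with $G$ the vertex set of $\mathcal V$, gives the lower bound $\varepsilon_{n,0}^2$. For the other lower bounds we must find grids with no nonzero multiplier of the relevant order $r$.

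*Step 1: reduction to one array.* Let $m\ge2K+2$ be a multiple of the number of vertices of each $\mathcal V_k$. Label a grid with $m$ points in each factor by $x\in(\mathbb Z/m\mathbb Z)^{K+1}$. For an array $\mathbf u=(u_{k,i})$ put
$$g_{\mathbf u}(x)=g\Big(\sum_ku_{k,x_k}\Big).$$
This is defined on the open convex set $\Omega$ of arrays whose sums all lie in $\mathbb I$.

There is no nonzero multiplier exactly when the map $(a,b)\mapsto ag_{\mathbf u}-b$ is injective on $\mathcal A_r\times\mathcal B_r$. Equivalently, some minor of full column size is nonzero. The value $g_{\mathbf u}(x)$ appears only in row $x$. Each minor is thus a polynomial in these values, of degree at most one in each, and is analytic on $\Omega$. Injectivity for one array therefore implies injectivity on an open dense subset of $\Omega$.

Choose $\theta^\circ$ interior to $\Theta$ with no zero entry. The map from grids $(v_{k,i})$ to arrays $u_{k,i}=\theta_k^{\circ T}v_{k,i}$ is affine and surjective, hence open. So grids with no nonzero multiplier are dense among the grids in $\mathcal V$. Choose one with distinct points, placed in equal numbers near the vertices of each $\mathcal V_k$. Its second moment matrix is close to $I$, so Theorem 2(b) applies for every $e$. It remains to find one injective array in each case.

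*Step 2: order $0$.* Here $a$ depends only on $x_0$, and $b$ is additive.

Suppose $K\ge2$ and $g$ is not affine. For each $x_0$, a mixed difference of $g_{\mathbf u}$ in coordinates $1$ and $2$ is a nonzero analytic function of $\mathbf u$. Choose $\mathbf u$ so that none of these vanishes. The same differences of $b$ are zero, so $ag_{\mathbf u}=b$ forces $a=0$.

Suppose $K=1$ and $g$ is neither affine nor exponential, that is, $g''/g'$ is not constant. For some $s,s'$, the functions $1$, $g(s+\cdot)$ and $g(s'+\cdot)$ are linearly independent on their common domain. Otherwise $g'(s+\cdot)/g'(s'+\cdot)$ would always be constant, and so would $g''/g'$. By analyticity, we can choose $\mathbf u$ so that $1$, $g_{\mathbf u}(i,\cdot)$ and $g_{\mathbf u}(i',\cdot)$ are independent for all $i\ne i'$. If $ag_{\mathbf u}=b$, then $a(i)g_{\mathbf u}(i,\cdot)-a(i')g_{\mathbf u}(i',\cdot)$ is constant, so $a=0$.

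This proves (b), and also (a) for the square-root and inverse links.

*Step 3: the log and logit links, with $r=D-1\ge0$.* Take the $u_{k,i}$ distinct for each $k$. Put $z_k=\exp(u_{k,x_k})$, $z_B=\prod_{k\in B}z_k$ and $z=\prod_{k=0}^Kz_k$. On factor $k$ choose a basis of functions containing $1$, $z_k$ and $z_k^{-1}$, and form the product basis.

The space $\mathcal B_r$ is spanned by the basis elements with at least $K-r$ factors equal to $1$. The space $z\mathcal B_r$ is spanned by those with at least $K-r$ factors equal to the corresponding $z_k$. There are $K+1$ factors in all, so
$$\mathcal B_r\cap z\mathcal B_r=\begin{cases}\{0\},&K>2r+1,\\ \operatorname{span}\{z_B:|B|=r+1\},&K=2r+1.\end{cases}$$

For the log link, $K>2r+1$ and $az=b$, so $a=0$. For the logit link, $ag_{\mathbf u}=b$ means $(a-b)z=b$. If $K$ is even, then $K=2r+2$, so $b=0$ and $a=0$. If $K$ is odd, then $K=2r+1$, and
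$$b=\sum_{|B|=r+1}c_Bz_B,\qquad a=\sum_{|B|=r+1}c_B\big(z_B+z_{B^c}^{-1}\big).$$
The terms in $a$ are distinct basis elements. One of $B$ and $B^c$ omits $0$, and the corresponding element has $r+1$ nonconstant factors among $1,\dots,K$. No such element occurs in the expansion of a member of $\mathcal A_r$. Thus every $c_B$ is zero.

*Step 4: the last four links, with $r=K-1$.* We first show that some minor is a nonzero polynomial. Call $\sum_kx_k\bmod m$ the *level* of $x$. A member of $\mathcal B_{K-1}$ has zero alternating sum over each cube $x+\{0,1\}^{K+1}$. If it vanishes on $K+1$ consecutive levels, it therefore vanishes on the next, and so everywhere.

Replace $g_{\mathbf u}$ by the indicator $F$ of the levels $0,\dots,K$, and suppose $aF=b$. Then $b$ vanishes on the other $m-K-1\ge K+1$ levels, so $b=0$. Then $a$ vanishes on the levels $0,\dots,K$, so $a=0$. Hence some minor $\mathfrak p$ is a nonzero polynomial.

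Choose an array whose sums $s_x=\sum_ku_{k,x_k}$ are positive and distinct. Shifting the $u_{0,i}$ by $\tau>0$ gives the values $g(s_x+\tau)$, and scaling the array gives $g(s_x\tau)$. For each link we show that $\mathfrak p$ does not vanish identically along one of these curves.

For the cauchit and inverse-square links, use shifts. The function $F_x(\tau)=g(s_x+\tau)$ has a branch point, at $-s_x+\mathrm i$ or $-s_x$ respectively, where all the others are regular. Write $\mathfrak p=F_x\mathfrak p_1+\mathfrak p_0$, where $\mathfrak p_0$ and $\mathfrak p_1$ do not involve $F_x$. Analytic continuation around that point changes $F_x$ alone. If $\mathfrak p$ vanished along the curve, so would $\mathfrak p_1$ and $\mathfrak p_0$. Induction on the number of variables would then make $\mathfrak p$ the zero polynomial.

For the complementary log-log link, use scaling. Consider the products of $1-g(s_x\tau)=\exp(-e^{s_x\tau})$ over subsets of the labels. The ratio of the products over any two distinct subsets tends to $0$ or $\infty$ as $\tau\to\infty$. The products are therefore linearly independent, and $\mathfrak p$ is a nontrivial linear combination of them.

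For the probit link, use scaling and the following theorem of Ostrowski (1946); see also Kolchin (1968). Let $\mathbb F\supset\mathbb C$ be a field of meromorphic functions on $\mathbb C$ that is closed under differentiation. If finitely many meromorphic functions with derivatives in $\mathbb F$ are algebraically dependent over $\mathbb F$, then some nontrivial linear combination of them, with constant coefficients, lies in $\mathbb F$.

Let $\mathbb F$ consist of the quotients of finite sums $\sum_jp_j(\tau)e^{-\omega_j\tau^2}$, with polynomials $p_j$ and real $\omega_j$. If $\mathfrak p$ vanished along the curve, a nontrivial sum $\sum_xc_x\{1-\Phi(s_x\tau)\}$ would lie in $\mathbb F$. Let $s$ be the least $s_x$ with $c_x\ne0$. Comparing dominant terms as $\tau\to\infty$, we find that
$$\sqrt{2\pi}\,e^{s^2\tau^2/2}\{1-\Phi(s\tau)\}$$
differs from a rational function by an exponentially small amount. Its asymptotic series is $\sum_{j\ge0}(-1)^j(2j-1)!!\,(s\tau)^{-2j-1}$, which diverges for every $\tau$. The expansion of a rational function converges near infinity, so this is a contradiction. ∎

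### A.4 Proof of Theorem 4

For each $r$, consider the linear system $a\,g(\vartheta^T\cdot)=b$ on $\mathcal A_r\times\mathcal B_r$, with $G=\mathcal V$. For each $v$, consider also the same system with the equation $a(v)=0$ added. These finitely many matrices are analytic on the open convex set $O$. They all attain their maximal ranks on an open set $O'$ whose complement in $O$ is null.

Let $\mathcal S_r$ be the set of points $v$ at which some multiplier of order $r$ is nonzero. A point belongs to $\mathcal S_r$ exactly when the added equation raises the rank. Hence $\mathcal S_r$ is the same for all $\vartheta\in O'$. Since $\mathcal S_K=\mathcal V$, there is a least $D$ for which $\mathcal S_D$ spans the ambient space.

Let $\theta^\circ\in O'$. Near $\theta^\circ$, Cramer's rule gives a basis of the solutions of order $D$ that is analytic in $\vartheta$. Stack this basis into $(a,b)$. Extend its components by polynomial interpolation in $v_B$ and a smooth cutoff in $\vartheta$. If $\Theta^+$ is small, $|a(v;\vartheta)|$ is bounded away from zero on $\mathcal S_D\times\Theta^+$. Each state has probability at least $c_0$, so (A5) holds and Theorem 1 gives the upper bound.

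If $D=0$, the lower bound is Theorem 2(a). If $D\ge1$, take a unit vector $e$ orthogonal to $\mathcal S_{D-1}$ and apply Theorem 2(b) with $G=\mathcal V$ and $r=D-1$. ∎

## References

Anderson, T. W. and Hsiao, C. (1981). Estimation of dynamic models with error components. *J. Amer. Statist. Assoc.* 76, 598–606.

Angrist, J. D. and Krueger, A. B. (1992). The effect of age at school entry on educational attainment: an application of instrumental variables with moments from two samples. *J. Amer. Statist. Assoc.* 87, 328–336.

Cao, H., Li, J. and Fine, J. P. (2016). On last observation carried forward and asynchronous longitudinal regression analysis. *Electron. J. Stat.* 10, 1155–1180.

Cao, H., Zeng, D. and Fine, J. P. (2015). Regression analysis of sparse asynchronous longitudinal data. *J. R. Stat. Soc. B* 77, 755–776.

Chang, X., Li, Y. and Li, Y. (2023). Asynchronous and error-prone longitudinal data analysis via functional calibration. *Biometrics* 79, 3374–3387.

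Chen, L. and Cao, H. (2017). Analysis of asynchronous longitudinal data with partially linear models. *Electron. J. Stat.* 11, 1549–1569.

Choudhury, J. R., Verchand, K. A., Samworth, R. J. and Pananjady, A. (2026). Assumption-lean logistic regression with missing covariates. arXiv:2610.07292.

Gail, M. H., Wieand, S. and Piantadosi, S. (1984). Biased estimates of treatment effect in randomized experiments with nonlinear regressions and omitted covariates. *Biometrika* 71, 431–444.

Giles, M. B. (2008). Multilevel Monte Carlo path simulation. *Oper. Res.* 56, 607–617.

Kolchin, E. R. (1968). Algebraic groups and algebraic dependence. *Amer. J. Math.* 90, 1151–1164.

Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process*. Cambridge University Press.

Liu, C., Sun, Z. and Cao, H. (2023). Regression analysis of mixed sparse synchronous and asynchronous longitudinal covariates with varying-coefficient models. *Electron. J. Stat.* 17, 3103–3142.

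Mullahy, J. (1997). Instrumental-variable estimation of count data models: applications to models of cigarette smoking behavior. *Rev. Econ. Stat.* 79, 586–593.

Ostrowski, A. (1946). Sur les relations algébriques entre les intégrales indéfinies. *Acta Math.* 78, 315–318.

Şentürk, D., Dalrymple, L. S., Mohammed, S. M., Kaysen, G. A. and Nguyen, D. V. (2013). Modeling time-varying effects with generalized and unsynchronized longitudinal data. *Stat. Med.* 32, 2971–2987.

Sun, Z., Cao, H., Chen, L. and Fine, J. P. (2023). Regression analysis of longitudinal data with mixed synchronous and asynchronous longitudinal covariates. arXiv:2305.17715.

Tan, Z. (2019). On doubly robust estimation for logistic partially linear models. *Statist. Probab. Lett.* 155, 108577.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Xiong, X. and Dubin, J. A. (2010). A binning method for analyzing mixed longitudinal data measured at distinct time points. *Stat. Med.* 29, 1919–1931.
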